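\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Cost of Certified Factorisation Reuse \\ along the Central Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pereira and Goulart propose keeping a barrier splitting factorisation for as long as its doubled correction has a small defect in the Newton equations. We show that this certificate saves at most a constant factor in the worst case of path following. We consider unregularised splitting with diagonal metrics, in which the Moreau slack is retained when the barrier parameter decreases and the logarithms of the slacks stay within a bounded Euclidean distance of their central values. For every fixed tolerance below one, all large $m$, and $12\le\log(1/\eps)\le m$, we construct a linear program with $m$ inequalities on which reducing the barrier parameter by a factor $\eps$ takes $\Omega(\sqrt m\log(1/\eps))$ factorisations. Refactorising at every iteration attains this order, whereas one factorisation suffices without the certificate. The metrics may be chosen with knowledge of the entire path. The bound holds when the defect is measured in the stored metric, and also in the maximum norm for unit steps from the central point under any prescribed iteration budget. The same construction shows that approximating the central Newton matrices to a fixed condition number, with free corrections of rank $\rho$, takes $\Theta(\sqrt{m/(\rho+1)}\log(1/\eps))$ factorisations in the worst case when $m/(\rho+1)$ is large.
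\end{abstract}

\begingroup\small\renewcommand{\contentsname}{\normalsize Contents}\tableofcontents\endgroup

\section{Introduction}

We study path following for the linear program
\begin{equation}
 \begin{aligned}
 \min_x\quad &q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\ge0,
 \end{aligned}
 \tag{P}\label{eq:lp}
\end{equation}
where $A\in\R^{m\times n}$ has full column rank, and both the problem and its dual are strictly feasible.

A short-step interior-point method (IPM) reduces the barrier parameter $\mu$ by a factor $\eps$ in $O(\sqrt m\log(1/\eps))$ iterations, and ordinarily factorises a new matrix in each. A splitting method can keep one factorisation throughout. Pereira and Goulart~\cite{pereira2026} connect the two: when the splitting metric equals the barrier curvature, doubling the correction of the \emph{Moreau slack} produces a Newton step. When the metric is out of date, the doubled correction leaves a computable defect in the Newton equations, and they suggest refactorising only when this defect is large. Their example shows that the defect can vanish even under a substantial curvature mismatch.

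One might therefore hope to follow the central path with certified Newton-like steps and far fewer than $\sqrt m\log(1/\eps)$ factorisations. There is much freedom to exploit. The tolerance can be loose, the decreases in $\mu$ can be tiny, and a new metric can anticipate future curvature.

Our main result, Proposition~\ref{prop:main}, is that this freedom does not change the worst-case order. It concerns diagonal metrics without primal regularisation, and runs that stay near the central path and retain the Moreau slack when $\mu$ decreases. If every relative defect, measured in the stored metric, is at most $\eta<1$, then an explicit linear program forces
\begin{equation}
 \Omega\bigl((1-\eta)^2\sqrt m\,\log(1/\eps)\bigr)
\end{equation}
factorisations, provided that $(1-\eta)^4m$ is large and $12\le\log(1/\eps)\le m$. For fixed $\eta$, only a factor $\log m$ is lost if each slack is merely required to stay within a constant factor of its central value. The proof shows that the certificate limits how far the Moreau slack can travel between factorisations. Our central path exceeds this limit in every fixed diagonal metric, because one slack oscillates rapidly at two very different magnitudes.

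We also examine two possible remedies. The maximum-norm test displayed in~\cite{pereira2026} has a lower bound of the same order, for unit steps from the central point under any prescribed iteration budget. For methods that maintain a spectral approximation of the central Newton matrix, free corrections of rank $\rho$ reduce the worst-case number of factorisations by a factor of order exactly $\sqrt{\rho+1}$, as long as $m/(\rho+1)$ is large.

Residual control for Newton's method is due to Dembo et al.~\cite{dembo1982}. Factorisations are reused in quasi-Newton IPMs~\cite{gondzio2019} and in the implicit IPM of Arrizabalaga and Manchester~\cite{arrizabalaga2026}. Upper bounds for low-rank updating go back to Karmarkar~\cite{karmarkar1984} and underlie the algorithm of Cohen et al.~\cite{cohen2021}. The closest lower bounds that we know count iterations. Deza et al.~\cite{deza2008} bend the central path by adding redundant constraints to a Klee--Minty cube. With this device, Mut and Terlaky~\cite{mut2014} force a predictor--corrector method to spend $m^{1/2-\delta}$ iterations, for any $\delta>0$, on a constant reduction of $\mu$. Allamigeon et al.~\cite{allamigeon2018} obtain exponentially many turns over a doubly exponential range of $\mu$. Our path turns at rate $\sqrt m$, with no loss in the exponent, and sustains this rate for order $m$ halvings of $\mu$. Its folding constraints are in the spirit of Ben-Tal and Nemirovski~\cite{bental2001}, with weights adapted from the sawtooth expansion of a parabola~\cite{yarotsky2017}. Our comparison of central slacks with their maxima over a sublevel set follows~\cite{allamigeon2022}.

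\Cref{sec:model} specifies the iteration and gives the upper bound. \Cref{sec:lower} constructs the linear program and proves the lower bound, and \Cref{sec:remedies} treats the maximum norm and low-rank corrections.

\subsection{Notation}

Unmarked norms are Euclidean, and $\|u\|_R^2=u^\top Ru$. Scalar functions and quotients of vectors act componentwise. The central point $(x(\mu),s(\mu),y(\mu))$ is the solution of
\begin{equation}
 Ax+s=b,\qquad q+A^\top y=0,\qquad s_iy_i=\mu,\qquad s,y>0.
\end{equation}
The \emph{length} of an interval $[\mu^-,\mu^+]$ of barrier parameters is $\log(\mu^+/\mu^-)$. With a dot denoting differentiation in $\log\mu$, the vectors $\dot s/s$ and $\dot y/y$ are orthogonal and sum to $\mathbf1$. Hence
\begin{equation}
 \|\dot s/s\|\le\sqrt m,\qquad \|\dot y/y-\dot s/s\|=\sqrt m.
 \label{eq:speed}
\end{equation}
The positive constants $c$ and $C$ may change between occurrences.

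\section{Certified reuse on a linear program}
\label{sec:model}

\subsection{The doubled correction and its defect}

We recall the iteration of~\cite{pereira2026}, specialised to~\eqref{eq:lp} with zero primal regulariser. A \emph{state} at parameter $\mu$ is a triple $(x,s,y)$ with $s,y>0$ and $s_iy_i=\mu$. It need not be feasible, and its residual is $\res=(q+A^\top y,\ Ax+s-b)$. For a metric $R=\diag(r_i)\succ0$, the Moreau slack is $v=s-R^{-1}y$, and the state is recovered by
\begin{equation}
 s_i=\tfrac12\Bigl(v_i+\sqrt{v_i^2+4\mu/r_i}\Bigr),\qquad y_i=\mu/s_i.
 \label{eq:recovery}
\end{equation}
At fixed $v$ and $R$, differentiation gives $0<d\log s_i/d\log\mu<1$.

The splitting correction solves
\begin{equation}
 \underbrace{\begin{bmatrix}0&-A^\top R\\A&I\end{bmatrix}}_{L_R}
 \begin{bmatrix}\Delta x\\\Delta v\end{bmatrix}=-\res.
 \label{eq:correction}
\end{equation}
Let $B=\diag(y_i/s_i)$ be the barrier curvature. By~\cite[Sec.~4.3]{pereira2026}, the doubled correction $(\Delta x,2\Delta v)$ has Newton-equation defect
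\begin{equation}
 \mathcal E=\begin{bmatrix}A^\top Rz\\z\end{bmatrix},\qquad
 z=(R+B)^{-1}(R-B)\Delta v.
\end{equation}
For a tolerance $0<\eta<1$, the illustrative test given there is
\begin{equation}
 \|\mathcal E\|_\infty\le\eta\|\res\|_\infty.
 \label{eq:test-max}
\end{equation}

This test depends on how the constraints are scaled. An invariant version measures $\mathcal E$ and $\res$ by applying $L_R^{-1}$ and taking the $R$-norm of the second block. If $z'$ is that block for $\mathcal E$, then $z-z'$ lies in the range of $A$ and $A^\top R(z+z')=0$, so $\|z'\|_R=\|z\|_R$. The invariant test is therefore
\begin{equation}
 \boxed{\|z\|_R\le\eta\|\Delta v\|_R.}
 \label{eq:test}
\end{equation}
We treat~\eqref{eq:test} first and return to~\eqref{eq:test-max} in \Cref{sec:max}.

Both tests are conveniently analysed in the coordinates $\theta_i=\log(s_i\sqrt{r_i/\mu})$, in which $z_i=\tanh(\theta_i)\Delta v_i$. Define
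\begin{equation}
 \begin{aligned}
 V&=R^{1/2}(s-R^{-1}y)=2\sqrt\mu\sinh\theta,\\
 U&=R^{1/2}(s+R^{-1}y)=2\sqrt\mu\cosh\theta=\sqrt{V^2+4\mu}.
 \end{aligned}
 \label{eq:coordinates}
\end{equation}
For each $U$, exactly one pair $(\widetilde s,\widetilde y)$, unrestricted in sign, satisfies the linear feasibility equations and $R^{1/2}(\widetilde s+R^{-1}\widetilde y)=U$. Put $\Phi_R(U)=R^{1/2}(\widetilde s-R^{-1}\widetilde y)$. Differences of feasible slacks are orthogonal to differences of feasible multipliers, so $\Phi_R$ is an isometry. It does not depend on $\mu$. By~\eqref{eq:correction}, the pair in question is $(s+\Delta v,\ y-R\Delta v)$, and thus
\begin{equation}
 \delta:=2R^{1/2}\Delta v=\Phi_R(U)-V.
 \label{eq:delta}
\end{equation}
In particular, the doubled step is Peaceman--Rachford splitting~\cite{lions1979}, and the central point is its fixed point.

\subsection{Following the central path}

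The analysis in~\cite{pereira2026} is at fixed $\mu$. We let $\mu$ decrease by retaining the iteration variables $(x,v)$. A \emph{run} has parameters $\mu_0\ge\mu_1\ge\dots\ge\mu_N=\eps\mu_0$, and its iteration $k$ does the following to a state at parameter $\mu_k$.
\begin{enumerate}
 \item Keep the stored metric $R$, or replace it by any positive diagonal matrix at the cost of one \emph{factorisation}. Encode $v=s-R^{-1}y$.
 \item Solve~\eqref{eq:correction} and add $\alpha_k(\Delta x,2\Delta v)$ to $(x,v)$, where $\frac12\le\alpha_k\le1$.
 \item Lower $\mu$ from $\mu_k$ to $\mu_{k+1}$ with $x,v,R$ fixed, recovering $s,y$ by~\eqref{eq:recovery}.
\end{enumerate}
The run \emph{passes} a test if every correction that it uses does so. It is \emph{$\gamma$-central} if
\begin{equation}
 \|\log s-\log s(\mu)\|\le\gamma
 \label{eq:central}
\end{equation}
at the initial state and, in step~3, for every $\mu\in[\mu_{k+1},\mu_k]$. It is \emph{widely $\gamma$-central} if this holds in the maximum norm. The metrics, step lengths and parameters may be chosen with full knowledge of the problem.

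The following upper bound is a routine short-step argument; compare Permenter~\cite{permenter2023}, who uses the same distance.

\begin{proposition}[Refreshing at every iteration]
\label{prop:upper}
Fix $\gamma>0$ and put $\gamma'=\min\{\gamma,\frac12\}$. For every problem~\eqref{eq:lp}, $\mu_0>0$ and $0<\eps<1$, there is a $\gamma$-central run from the central point at $\mu_0$ with unit steps, zero defects, and at most $\lceil4\sqrt m\log(1/\eps)/\gamma'\rceil$ iterations.
\end{proposition}

\emph{Proof.} Suppose that the distance in~\eqref{eq:central} is at most $\gamma'$, and choose $R=B$. Then $\theta=0$ and $z=0$. Mark the coordinates of the central point by $\circ$, so that $\|\theta^\circ\|\le\gamma'$. Since $\Phi_R$ is an isometry, a unit step gives
\begin{equation}
 \|\theta^+-\theta^\circ\|\le\|\sinh\theta^+-\sinh\theta^\circ\|
 =\|\mathbf1-\cosh\theta^\circ\|\le\cosh\gamma'-1\le\gamma'/2.
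\end{equation}
Lowering $\log\mu$ by at most $\gamma'/(4\sqrt m)$ moves each of $\log s$ and $\log s(\mu)$ by at most $\gamma'/4$. The distance therefore remains at most $\gamma'$. \hfill$\square$

\paragraph{Dropping the certificate.}
Without a test, one factorisation suffices. For fixed $R$, the map $V\mapsto\Phi_R(\sqrt{V^2+4\mu})$ is a strict contraction on each ball about $V^\circ$, and the distance in~\eqref{eq:central} is at most $\|V-V^\circ\|/(2\sqrt\mu)$. Starting at the central point, one can thus alternate sufficiently small decreases of $\mu$ with sufficiently many steps. The cost established next is caused by the certificate.

\section{An oscillating path and a matching lower bound}
\label{sec:lower}

\subsection{Folding a slow sweep}

We first make the ratio of two variables sweep back and forth as $\mu$ decreases. Iterating the map $\Lambda(t)=|2t-1|$ then folds each sweep into order $\sqrt m$ oscillations. A final variable reproduces these oscillations at two magnitudes that differ by a factor $K$.

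The parameters are $0<\beta\le1/100$, a power of two $K=2^d\ge4$, a number of sweeps $J$, and a number of blocks $\nu$. Only \Cref{sec:rank} needs $\nu>1$. Put
\begin{equation}
 n_1=\lfloor m/10\rfloor,\qquad n_2=\lfloor m/(10\nu)\rfloor,\qquad a_j=256^{-j},
\end{equation}
and let $\ell$ be the largest integer with $4^\ell\le\beta n_2/12$.

The objective is to minimise a variable $h$. Two further variables $p_0,p_1$ satisfy
\begin{equation}
 \begin{aligned}
 &p_0\ge0,\quad p_1\ge0 &&(\text{$n_1$ copies of each}),\\
 &p_{j\bmod2}\le h/a_j+a_j &&(0\le j\le J).
 \end{aligned}
 \label{eq:sweep}
\end{equation}
Abbreviate $\sigma=p_0+p_1$ and $u_\ell=p_0$. Each of the $\nu$ blocks has its own variables $u_0,\dots,u_{\ell-1},w$, subject to
\begin{align}
 &u_i\ge\pm(2u_{i+1}-\sigma)\qquad(0\le i<\ell),\label{eq:fold}\\
 &4^{-\ell}\sum_{i<\ell}(2\cdot4^i-3^i)u_i\le\sigma\qquad(\text{$n_2$ copies}),\label{eq:press}\\
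 &w\ge0,\qquad w\le Kf,\qquad w\le f+Kg,\label{eq:output}
\end{align}
where $f=u_0+\beta\sigma$ and $g=u_d+2u_{d+1}-\sigma$. Note that $g$ is one of the slacks in~\eqref{eq:fold}. For large $m/\nu$ there are at most $m/2+1$ constraints so far, and we add copies of $h\ge0$ to reach exactly $m$.

Set $\mu_0=1/m$. The $J$ intervals $[a_{j+1}^2/m,\ a_j^2/m]$, $0\le j<J$, are the \emph{sweeps}. Each has length less than $12$.

\begin{proposition}[Oscillation at two magnitudes]
\label{prop:path}
There is a constant $C_\beta$, depending only on $\beta$, such that the following holds if $m/\nu\ge C_\beta K^2$ and $1\le J\le m/10$. The program has a central path, on which all blocks agree, $w\le K\sigma$, and $|d\log\sigma/d\log\mu|\le4$. Moreover:
\begin{enumerate}
 \item Each sweep contains at least $\sqrt{m/\nu}/(C_\beta K)$ non-overlapping intervals, called \emph{windows}, of length at most $\min\{1/20,\ C_\beta K\sqrt{\nu/m}\}$.
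 \item Each window has a scale $\xi$, with $3\xi/4\le\sigma\le3\xi/2$ throughout. It contains two non-overlapping intervals, called \emph{phases}, with magnitudes $\lambda=\xi$ and $\lambda=K\xi$.
 \item Throughout a phase, $\beta\lambda/4\le w\le2\lambda$. The phase contains $K/2$ consecutive intervals, called \emph{swings}, each with $w\ge\lambda/4$ at one end and $w\le3\beta\lambda$ at the other.
\end{enumerate}
\end{proposition}

\emph{Proof.} Any $h\ge0$ and $p_0,p_1$ satisfying~\eqref{eq:sweep} extend to a feasible point. Indeed, take $u_i=|2u_{i+1}-\sigma|\in[0,\sigma]$ and $w=0$, and note that the weights in~\eqref{eq:press} sum to less than $2/3$. If $h>0$ and~\eqref{eq:sweep} holds strictly, a small perturbation is strictly feasible. The sublevel sets are bounded, so $A$ has full column rank and the central path exists. The blocks agree by uniqueness of the central point. Each $p_i$ occurs as a slack $n_1\ge m/16$ times, so~\eqref{eq:speed} gives $|\dot p_i/p_i|\le4$, and hence $|\dot\sigma/\sigma|\le4$.

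\emph{The sweeps.} For a central point and any feasible point, marked by a prime, we have
\begin{equation}
 \mu\sum_i s_i'/s_i=y^\top s'=m\mu+h'-h.
 \label{eq:compare}
\end{equation}
Comparison with the origin gives $h\le m\mu$. Now take $\mu=a_j^2/m$ with $j$ even. Then~\eqref{eq:sweep} gives $p_0\le2a_j$. The values $h'=a_j^2$, $p_0'=0$, $p_1'=256a_j$ satisfy~\eqref{eq:sweep}, so~\eqref{eq:compare} gives $n_1p_1'/p_1\le2m$, and thus $p_1\ge8a_j$. For odd $j$ the roles are exchanged. Consequently $t=p_0/\sigma$ crosses $[1/4,3/4]$ in every sweep.

\emph{The output.} Stationarity of the barrier problem in $w$ reads
\begin{equation}
 \frac1w=\frac1{Kf-w}+\frac1{f+Kg-w},
 \label{eq:w-stationary}
\end{equation}
which implies
\begin{equation}
 \tfrac13\min\{Kf,f+Kg\}\le w\le\tfrac12\min\{Kf,f+Kg\}.
 \label{eq:w}
\end{equation}
Since $f\ge\beta\sigma$ and $g\ge0$, the multipliers of the last two constraints in~\eqref{eq:output} are at most $2\mu/(K\beta\sigma)$ and $2\mu/(\beta\sigma)$. Let $\varphi_i$ be the sum of these multipliers weighted by the coefficients of $u_i$ in the corresponding slacks. It vanishes unless $i\in\{0,d,d+1\}$, and in every case
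\begin{equation}
 0\le\varphi_i\le2^i\cdot4\mu/(\beta\sigma).
 \label{eq:force}
\end{equation}

\emph{The folds.} Let $\tau$ be $4^{-\ell}$ times the total multiplier of the copies of~\eqref{eq:press} in one block. Their slack is at most $\sigma$, so $\tau\ge4^{-\ell}n_2\mu/\sigma\ge12\mu/(\beta\sigma)$. Let $Y_i$ be the sum of the two multipliers in~\eqref{eq:fold} at level $i$, with $Y_{-1}=0$. Stationarity in $u_i$ gives
\begin{equation}
 \bigl|Y_i+\varphi_i-\tau(2\cdot4^i-3^i)\bigr|\le2Y_{i-1}.
\end{equation}
By induction, $Y_i\le\tau(4^{i+1}-3^{i+1})$. Substituting this bound for $Y_{i-1}$ and using~\eqref{eq:force}, we obtain $Y_i\ge3^i\tau-\varphi_i\ge3^i\tau/2$. The smaller of the two slacks at level $i$ therefore satisfies
\begin{equation}
 0\le u_i-|2u_{i+1}-\sigma|\le2\mu/Y_i\le3^{-i-1}\beta\sigma.
\end{equation}
Because $\Lambda$ is $2$-Lipschitz, these errors accumulate to
\begin{equation}
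 \bigl|u_i/\sigma-\Lambda^{\ell-i}(t)\bigr|\le\sum_{j\ge i}2^{j-i}3^{-j-1}\beta=3^{-i}\beta.
\end{equation}
With $\zeta=\Lambda^{\ell-d-1}(t)\in[0,1]$, it follows that
\begin{equation}
 0\le f/\sigma-\Lambda^{d+1}(\zeta)\le2\beta,\qquad
 \bigl|g/\sigma-\max\{4\zeta-2,0\}\bigr|\le2\beta/K.
 \label{eq:fg}
\end{equation}
In particular, $w\le Kf/2\le K\sigma$.

\emph{The windows.} The interval $[1/4,3/4]$ consists of $2^{\ell-d-2}$ dyadic intervals, each mapped affinely onto $[0,1]$ by $\Lambda^{\ell-d-1}$. By continuity, each sweep contains that many non-overlapping intervals during which $\zeta$ passes from one end of $[0,1]$ to the other. At least half of them have length at most $96K/2^\ell$, and these are our windows. Since $2^\ell\ge c\sqrt{\beta m/\nu}$, a large enough $C_\beta$ ensures both $\ell\ge d+3$ and assertion~1. Take $\xi$ to be $\sigma$ at one end of the window. The bounds on $\sigma$ follow because $\log\sigma$ changes by at most $1/5$.

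Choose one phase in which $\zeta$ stays in and crosses $[0,1/4]$, and another in which it stays in and crosses $[3/4,1]$. In each, $\zeta$ visits $K/2+1$ consecutive multiples of $1/(2K)$ in order, and $\Lambda^{d+1}(\zeta)$ alternates between $1$ and $0$ at these points. In the first phase, \eqref{eq:w} and~\eqref{eq:fg} give $\beta/3\le w/\sigma\le1$, with $w/\sigma\ge1/3$ at the value $1$ and $w/\sigma\le2\beta$ at the value $0$. In the second phase $Kg\ge(K-2\beta)\sigma$, and the same bounds hold for $w/(K\sigma)$. This proves assertions~2 and~3. \hfill$\square$

\subsection{Limiting the travel of the Moreau slack}

A change in a slack is expensive in the stored metric when its weight $r_i$ is large, and a change in the multiplier is expensive when $r_i$ is small. The two phases make one of these costs large for every choice of weight.

\begin{proposition}[Cost of the certificate]
\label{prop:main}
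For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $0<\eta<1$, $m\ge C_\gamma(1-\eta)^{-4}$ and $12\le\log(1/\eps)\le m$. There is a problem~\eqref{eq:lp} with $m$ constraints on which every $\gamma$-central run from $\mu_0=1/m$ to $\eps\mu_0$ that passes~\eqref{eq:test} uses at least
\begin{equation}
 \boxed{c_\gamma(1-\eta)^2\sqrt m\,\log(1/\eps)}
\end{equation}
factorisations.

For fixed $\gamma,\eta$, all sufficiently large $m$ and the same range of $\eps$, there is also a problem on which every widely $\gamma$-central run that passes~\eqref{eq:test} uses $\Omega(\sqrt m\log(1/\eps)/\log m)$ factorisations.
\end{proposition}

\emph{Proof.} Apply Proposition~\ref{prop:path} with $\nu=1$, $\beta=e^{-2\gamma}/100$ and $J=\lfloor\log(1/\eps)/12\rfloor$, leaving $K$ to be chosen. All sweeps lie in $(\eps\mu_0,\mu_0]$. The constants below depend only on $\gamma$, and the index $*$ denotes the constraint $w\ge0$.

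By the state of the run at $\mu$ we mean the state recovered in step~3 of the iteration with $\mu_{k+1}<\mu\le\mu_k$. Say that iteration $k$ \emph{belongs} to $[\mu^-,\mu^+]$ if $\mu^-\le\mu_k<\mu^+$. At the two ends of a swing, the states of the run satisfy
\begin{equation}
 s_*\ge\tfrac14e^{-\gamma}\lambda
 \qquad\text{and}\qquad
 s_*\le\tfrac3{100}e^{-\gamma}\lambda,
 \label{eq:ends}
\end{equation}
respectively. Lowering $\mu$ alone changes $\log s_*$ by at most $1/20$ within a window, so at least one iteration belongs to each swing.

We show that each window requires a factorisation. Suppose instead that no iteration belonging to a window $[\mu^-,\mu^+]$ changes $R$. Let $V_k,U_k,\delta_k$ be the quantities in~\eqref{eq:coordinates} and~\eqref{eq:delta} at the start of iteration $k$, all formed with this $R$. Then $V_{k+1}=V_k+\alpha_k\delta_k$. We bound the total travel
\begin{equation}
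 S=\sum_k\|V_{k+1}-V_k\|
\end{equation}
over the iterations belonging to the window in two ways.

\emph{The path requires a large travel.} We have $V_*=\sqrt{r_*}s_*-\mu/(\sqrt{r_*}s_*)$, and $\mu$ varies by a factor at most $e^{1/20}$. By~\eqref{eq:ends}, a swing changes $V_*$ by at least $c(\sqrt{r_*}\lambda+\mu^+/(\sqrt{r_*}\lambda))$. Keep the first term in the phase with $\lambda=K\xi$, and the second in the phase with $\lambda=\xi$. This gives
\begin{equation}
 S\ge cK\left(\sqrt{r_*}K\xi+\frac{\mu^+}{\sqrt{r_*}\xi}\right)\ge cK^{3/2}\sqrt{\mu^+}.
 \label{eq:travel-lower}
\end{equation}

\emph{The certificate permits only a small travel.} Consider one step, from $\theta$ to $\theta^+$ at the fixed parameter $\mu_k$, and put $\bar\theta=(\theta+\theta^+)/2$. The corresponding increments are
\begin{equation}
 \Delta V_i=4\sqrt{\mu_k}\cosh(\bar\theta_i)\sinh\frac{\theta_i^+-\theta_i}{2},
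 \qquad
 \Delta U_i=\tanh(\bar\theta_i)\Delta V_i.
 \label{eq:secant}
\end{equation}
Centrality gives $|\bar\theta_i-\theta_i|\le\gamma$, and so $\cosh\bar\theta_i\le e^\gamma\cosh\theta_i$. The test~\eqref{eq:test} says that $\sum_i\tanh^2(\theta_i)\Delta V_i^2\le\eta^2\|\Delta V\|^2$. Hence
\begin{equation}
 \sum_i\frac{\Delta V_i^2}{\cosh^2\bar\theta_i}\ge\omega\|\Delta V\|^2,
 \qquad\omega:=e^{-2\gamma}(1-\eta^2).
 \label{eq:loss}
\end{equation}

This inequality has two consequences. First, $\|\theta^+-\theta\|\le2\gamma$, so by~\eqref{eq:secant} its left side is at most $16\mu_k\sinh^2\gamma$. As $\alpha_k\ge1/2$, we get
\begin{equation}
 \|\delta_k\|\le C\sqrt{\mu^+/\omega}.
 \label{eq:initial}
\end{equation}
Second, $\|\Delta U\|\le\sqrt{1-\omega}\,\|\Delta V\|\le(1-\omega/2)\|\Delta V\|$. The subsequent decrease of $\mu$ changes each entry of $U=\sqrt{V^2+4\mu}$ by at most $2(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})$. Since
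\[
 \delta_{k+1}=(1-\alpha_k)\delta_k+\Phi_R(U_{k+1})-\Phi_R(U_k)
\]
and $\Phi_R$ is an isometry, we conclude that
\begin{equation}
 \|\delta_{k+1}\|\le\|\delta_k\|-\frac\omega2\|V_{k+1}-V_k\|
 +2\sqrt m\bigl(\sqrt{\mu_k}-\sqrt{\mu_{k+1}}\bigr).
 \label{eq:recurrence}
\end{equation}

Sum~\eqref{eq:recurrence} over the window, stopping the last decrease of $\mu$ at $\mu^-$. The window has length at most $CK/\sqrt m$, so the final terms sum to at most $CK\sqrt{\mu^+}$. With~\eqref{eq:initial}, this yields
\begin{equation}
 S\le C\omega^{-1}\bigl(\omega^{-1/2}+K\bigr)\sqrt{\mu^+}.
 \label{eq:travel-upper}
\end{equation}
Choose $K$ as the least power of two above a sufficiently large multiple of $(1-\eta)^{-2}$. Then~\eqref{eq:travel-lower} contradicts~\eqref{eq:travel-upper}. The hypothesis on $m$ makes this choice admissible in Proposition~\ref{prop:path}. There are at least $cJ\sqrt m/K$ windows, and no iteration belongs to two of them, which proves the first claim.

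\emph{Wide centrality.} Only~\eqref{eq:initial} changes, by a factor $\sqrt m$. Discard the first $K/4$ swings of the window. At least $K/4$ iterations belong to them, and by~\eqref{eq:recurrence} each contracts $\|\delta_k\|$ by $1-\omega/4$, apart from the final term. The first remaining iteration thus has
\begin{equation}
 \|\delta_k\|\le C\Bigl((1-\omega/4)^{K/4}\sqrt{m/\omega}+K\Bigr)\sqrt{\mu^+}.
\end{equation}
Take $K$ of order $\log m$, with a large constant depending on $\gamma$ and $\eta$. Then~\eqref{eq:travel-upper} holds for the remaining iterations. So does~\eqref{eq:travel-lower}, because each phase retains at least $K/4$ swings. The same contradiction follows for large $m$. \hfill$\square$

\paragraph{Interpreting the bound.}
For fixed $\gamma$ and $\eta$, Propositions~\ref{prop:upper} and~\ref{prop:main} determine the worst-case number of factorisations of a certified $\gamma$-central run up to a constant, over the stated range of $\eps$. At the end of that range the number is of order $m^{3/2}$.

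The construction also gives an iteration bound. Take $K=4$, and consider any polygonal curve of slacks that stays within a factor $e^\gamma$ of $s(\mu)$ in each coordinate as $\mu$ passes continuously from $\mu_0$ to $\eps\mu_0$. By~\eqref{eq:ends}, $s_*$ changes direction in every window. The curve therefore has $\Omega(\sqrt m\log(1/\eps))$ segments.

\paragraph{Limits of the bound.}
The result concerns the runs of \Cref{sec:model}. It does not cover methods that leave the neighbourhood, use a different predictor or a primal regulariser, or return at no cost to earlier factorisations. Nor does it say that our linear program is hard for other algorithms. The repeated rows, however, are inessential. Two copies of a constraint $a\ge0$ can be replaced by $a\pm\chi\ge0$, with a new variable $\chi$ of zero cost, without changing the central slacks.

\section{Two possible remedies}
\label{sec:remedies}

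We next ask whether the cost can be avoided by returning to the test~\eqref{eq:test-max}, or by correcting a stored matrix between factorisations.

\subsection{Does the maximum norm help?}
\label{sec:max}

Rescaling one constraint lets the oscillating slack control the maximum-norm test. The scaling depends on an iteration budget, which may be arbitrarily large.

\begin{proposition}[Cost in the maximum norm]
\label{prop:max}
Fix $\gamma>0$ and $0<\eta<1$. Let $m$ be sufficiently large, $12\le\log(1/\eps)\le m$, and $\bar N\ge1$. There is a problem~\eqref{eq:lp} with $m$ constraints for which the following holds. Every widely $\gamma$-central run from the central point at $\mu_0=1/m$ to $\eps\mu_0$, with unit steps and at most $\bar N$ iterations, that passes~\eqref{eq:test-max} uses at least $c\sqrt m\log(1/\eps)$ factorisations. Both $c$ and the threshold on $m$ depend only on $\gamma$ and $\eta$.
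\end{proposition}

\emph{Proof.} Choose $\nu,\beta,J$ as in the preceding proof, and multiply the constraint $w\ge0$ by a number $W$. Then $s_*(\mu)=Ww(\mu)$, while the other central slacks are unchanged. The constants $c,C$ below depend only on $\gamma,\eta$. Choose $\theta_0>0$ with $\bar\eta:=\eta/\tanh\theta_0<1$, and write $E_k=\|\res\|_\infty$ at the start of iteration $k$.

By~\eqref{eq:secant}, the primal residual after a unit step has entries $s_i^+-\widetilde s_i=\tanh(\bar\theta_i)\Delta v_i$. If $|\theta_i|\ge\theta_0$, the test gives
\begin{equation}
 |\Delta v_i|\le|z_i|/\tanh\theta_0\le\bar\eta E_k.
 \label{eq:mismatched}
\end{equation}
Otherwise $|\Delta v_i|\le Cs_i(\mu_k)$, because $v_i=s_i(1-e^{-2\theta_i})$ and $|\theta_i^+|\le\theta_0+2\gamma$. Lowering $\mu$ changes $s_i$ by at most $Cs_i(\mu_k)\min\{1,\log(\mu_k/\mu_{k+1})\}$. Throughout the neighbourhood, the dual residual and the slacks with $i\ne*$ are bounded independently of $W$. Thus, for some $D$ independent of $W$ and of the run,
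\begin{equation}
 E_{k+1}\le\bar\eta E_k+D+CWK\sigma(\mu_k)\iota_k.
 \label{eq:max-recurrence}
\end{equation}
Here we may always take $\iota_k=1$, and we may take $\iota_k=\log(\mu_k/\mu_{k+1})$ when $|\theta_*|\ge\theta_0$. Choose $W$ so large that $\bar ND\le W\sigma(\mu)/\sqrt m$ on $[\eps\mu_0,\mu_0]$.

Each sweep contains at least $c\sqrt m$ swings, and hence that many iterations, while $\log\sigma$ changes by at most $48$. For large $m$, we therefore have $\sigma(\mu_j)\le C\bar\eta^{-(k-j)/2}\sigma(\mu_k)$ whenever $j\le k$ and $\mu_k$ lies in a sweep. Since $E_0=0$, iterating~\eqref{eq:max-recurrence} with $\iota_j=1$ gives
\begin{equation}
 E_k\le CWK\sigma(\mu_k).
 \label{eq:max-start}
\end{equation}

Suppose that no iteration belonging to some window changes $R$. In a phase of magnitude $\lambda$, the coordinate $\theta_*$ differs from $\log(W\lambda\sqrt{r_*/\mu^+})$ by at most $C$. The two magnitudes differ by a factor $K$, so for large $K$ one phase has $|\theta_*|\ge\theta_0$ throughout. At least $K/2-1$ iterations of that phase precede its last swing. By~\eqref{eq:max-recurrence}, \eqref{eq:max-start} and the bound on the window length, the iterations of the last swing satisfy
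\begin{equation}
 \sum_kE_k\le CW\xi\bigl(K\bar\eta^{K/2}+K^2/\sqrt m\bigr).
\end{equation}

A step changes $s_*$ by at most $2|\Delta v_*|$, which is at most $2E_k$ by~\eqref{eq:mismatched}. The decreases of $\mu$ contribute at most $CW\xi K^2/\sqrt m$ in total. But the swing requires a change of at least $cW\xi$. Choosing first $K$ and then $m$ sufficiently large gives a contradiction. Each of the at least $cJ\sqrt m/K$ windows therefore requires a factorisation. \hfill$\square$

\subsection{What do low-rank corrections save?}
\label{sec:rank}

Another form of reuse keeps a stored matrix close to the central Newton matrix
\begin{equation}
 H(\mu)=A^\top\diag\bigl(y(\mu)/s(\mu)\bigr)A
\end{equation}
by rescaling it and adding a correction of low rank. Say that a symmetric matrix $G$ \emph{$(\kappa,\rho)$-serves} an interval if, for each $\mu$ in that interval, there are a scalar $t_\mu>0$ and a symmetric matrix $Z_\mu$ of rank at most $\rho$ with
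\begin{equation}
 H(\mu)\preceq t_\mu(G+Z_\mu)\preceq\kappa H(\mu).
 \label{eq:serve}
\end{equation}
The matrix $G$ need not come from a diagonal metric, and $Z_\mu$ may be dense, indefinite and different at every $\mu$. Let $F$ be the least number of intervals covering $[\eps\mu_0,\mu_0]$ such that each is served by one matrix. This is the number of factorisations needed when one matrix is stored at a time and the corrections are free.

\begin{proposition}[Saving from low-rank corrections]
\label{prop:rank}
Fix $\kappa>1$. For every problem~\eqref{eq:lp} and every integer $\rho\ge0$,
\begin{equation}
 F\le\left\lceil\frac2{\log\kappa}\sqrt{\frac m{\rho+1}}\,\log(1/\eps)\right\rceil.
\end{equation}
Conversely, there are $c_\kappa,C_\kappa>0$ such that, if $m\ge C_\kappa(\rho+1)$ and $12\le\log(1/\eps)\le m$, some problem with $m$ constraints and some $\mu_0$ have
\begin{equation}
 \boxed{F\ge c_\kappa\sqrt{\frac m{\rho+1}}\,\log(1/\eps).}
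\end{equation}
\end{proposition}

\emph{Proof.} The upper bound is the usual argument for partial updating~\cite{karmarkar1984,cohen2021}. On an interval of length $\frac12\log\kappa\cdot\sqrt{(\rho+1)/m}$, store $H$ at one end. By~\eqref{eq:speed}, at any point of the interval at most $\rho$ of the weights $y_i/s_i$ differ from their stored values by a factor greater than $\sqrt\kappa$. Correcting these weights gives~\eqref{eq:serve} with $t_\mu=\sqrt\kappa$.

For the lower bound, let $\nu=2\rho+1$, $\beta=1/100$ and $J=\lfloor\log(1/\eps)/12\rfloor$, and let $K$ be the least power of two above $16\kappa$. Apply Proposition~\ref{prop:path} with $m-\nu$ constraints. Append $\nu$ independent variables $\chi_1,\dots,\chi_\nu\ge0$, each of unit cost. Their central values equal $\mu$.

On the span of the $\chi$-coordinates, the quadratic form $H(\mu)$ is $1/\mu$ times the identity. On the span of the $w$-coordinates of the $\nu$ blocks, it is also a multiple of the identity. This multiple lies between $\mu/w^2$ and $3\mu/w^2$, because $w$ is the smallest of the three slacks in~\eqref{eq:w-stationary}. The ratio $Q(\mu)$ of the second multiple to the first thus satisfies
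\begin{equation}
 \mu^2/w^2\le Q(\mu)\le3\mu^2/w^2.
\end{equation}
Each window contains parameters $\mu,\mu'$ with $w(\mu)\le2\xi$ and $w(\mu')\ge K\xi/4$. For these,
\begin{equation}
 Q(\mu)/Q(\mu')\ge\tfrac13e^{-1/10}(K/8)^2>\kappa^2.
 \label{eq:ratio}
\end{equation}

Suppose that one matrix $G$ serves both parameters. Each of the two coordinate subspaces has dimension $2\rho+1$, so they contain unit vectors $d_w$ and $d_\chi$, respectively, in $\ker Z_\mu\cap\ker Z_{\mu'}$. By~\eqref{eq:serve}, the number $d_w^\top Gd_w/d_\chi^\top Gd_\chi$ is within a factor $\kappa$ of both $Q(\mu)$ and $Q(\mu')$. This contradicts~\eqref{eq:ratio}.

No served interval can therefore contain a window, and so each meets at most two windows. The count in Proposition~\ref{prop:path} completes the proof. \hfill$\square$

\medskip
Thus, within the stated range, each of the update frequencies given by the standard partial-updating argument is attained on a central path. Corrections that are more general than changes to individual weights do not improve their order.

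\section{Conclusion}

A small Newton defect makes the splitting residual contract near the central path, and so limits how far the Moreau slack can move under one metric. A slack that oscillates at two magnitudes exceeds this limit for every diagonal metric. For the unregularised runs studied here, with a fixed tolerance and neighbourhood and $12\le\log(1/\eps)\le m$, certified reuse therefore has the same worst-case order of factorisations as refreshing at every short step.

The criterion of~\cite{pereira2026} may still save many factorisations on particular problems. A better worst-case order would require a change to the scheme, such as accepting corrections that fail the test, moving the Moreau slack when $\mu$ decreases, or leaving the neighbourhood of the central path.

\end{document}
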